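# Equilibrium Bandits Without Convergence Bounds: The Optimal Regret Frontier for Unknown Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker controls a hidden system for $T$ turns by choosing among $K$ actions. Under a fixed action the system settles into an equilibrium, and the aim is to earn almost as much as at the best equilibrium. Chandak, Bistritz and Bambos studied this problem for deterministic systems with a known geometric convergence rate. They asked what can be done when the rate is unknown and when the dynamics are random. We answer both questions together, for arbitrary convergence rates and up to universal constants.

We present an algorithm, Optimistic Reweighted Mean (ORM), with a single tuning parameter. Given any other algorithm, one value of this parameter makes the worst-case regret of ORM at most a universal constant times that algorithm's, for all convergence rates simultaneously. This regret has an explicit formula. The formula gives the minimax regret for every rate, and shows that $\sqrt T$ regret is possible exactly under a Maxwell–Woodroofe summability condition. For hidden Markov dynamics with unknown mixing time $\tau$ it gives regret $O(\sqrt{\tau KT}+K\tau^2)$, where neither term can be improved. We apply the results to stochastic epidemics and to games played with stochastic gradients.

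## 1 Introduction

The effect of a new toll or public health policy appears gradually, as the population adjusts to it. A policymaker who sees poor results must decide whether the policy is bad or has not yet taken effect. Usually the speed of adjustment is unknown, and the adjustment itself is random.

Chandak, Bistritz and Bambos (2023) introduced *equilibrium bandits* to model such decisions. Each action drives a hidden state to its own equilibrium, and regret is measured against the best equilibrium reward. Their UECB algorithm has logarithmic regret. It requires deterministic dynamics, geometric convergence, and bounds on the convergence time $\tau_c$ and on the Lipschitz constant $L$ of the reward. Their paper ends with two open directions: learning $\tau_c$ and $L$ during play, and allowing stochastic dynamics.

Slow convergence causes two difficulties in a stochastic system. It correlates the rewards, which widens the confidence intervals by an unknown factor. It can also hide a good action behind a long stretch of bad rewards. The usual remedy for both is to replace the unknown convergence time by a guess that grows with $T$. The guess then multiplies the leading term of the regret.

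We show that the first difficulty can be handled at no cost, by a confidence bound that takes its width from the observed rewards. The second forces a choice. Every algorithm implicitly decides how much reward it will give up on an action that shows no sign of being good. We call this amount its *patience*, and prove that, up to constants, it is the only choice that matters.

Our algorithm, Optimistic Reweighted Mean (ORM), takes the patience as input. It scores an action by a sample mean in which a few of the most favorable stretches of data count twice. We bound its regret under every convergence rate, and prove a matching lower bound for every algorithm with the same patience. No logarithmic factor is lost. In the original deterministic model, we also show that logarithmic regret needs no knowledge of $\tau_c$ or $L$, at an unavoidable additive cost that is exponential in $\tau_c$.

### 1.1 Related Work

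Azar, Lazaric and Brunskill (2013) select among $K$ policies in a Markov decision process (MDP) using a growing guess $f(T)$ of the bias span, which plays the role of our $\tau$. Their regret is $O(f(T)\sqrt{KT\log T})$ once $f(T)\ge\tau$. They need a finite span only for the best policy, whereas our assumption covers all actions. Hira et al. (2026) use a growing guess for Markovian bandits with hidden states. They obtain nearly logarithmic regret, and prove that logarithmic regret is impossible for rarely switching algorithms. Their worst-case bound of $O(\sqrt{T\log T})$ requires a known span bound.

For MDPs with $S$ observed states and $A$ actions, Zamir, Zurek and Chen (2026) obtain $\tilde O(\sqrt{\tau SAT}+\tau^2S^3A)$ without knowing the span. They also prove that a term $\tau^2SA$ is necessary. This is the closest precedent for Corollary 2(a), and our two-state lower bound uses the same idea of a rarely reached rewarding state. Their algorithm estimates transition probabilities, which is not possible when the state is hidden and the state space is arbitrary.

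Zadorozhnyi, Blanchard and Carpentier (2019) study restless arms with a known mixing rate. They find a change of regime at the rate $t^{-1/2}$, with pseudo-regret bounds that match up to logarithmic factors. Abélès et al. (2025) also need known mixing coefficients, in linear bandits, and list the removal of this assumption as an open problem. Regret frontiers for other forms of adaptation appear in Lattimore (2015) and Hadiji (2019).

Several of our tools are borrowed. The confidence schedule and the final regret decomposition follow MOSS (Audibert and Bubeck, 2009). Bonuses of the form $B/n$ were studied by Cowan and Katehakis (2020). Our summability condition is a uniform version of that of Maxwell and Woodroofe (2000). We use the dyadic martingale decomposition of Peligrad, Utev and Wu (2007) and the averaged martingale approximation of Wu and Woodroofe (2004). Our index is related in spirit to empirical likelihood (Owen, 1988) and to self-normalization for time series (Shao, 2010). To our knowledge, the index, its finite-sample guarantee and the multiscale lower bound are new.

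## 2 Problem Formulation

Let $T\ge K\ge2$. At turn $t$ the system is in a hidden state $z_t$, in an arbitrary measurable space, and the agent picks $a_t\in\{1,\dots,K\}$. An unknown kernel, depending on $(z_t,a_t)$, then draws a reward $x_t\in[0,1]$ and the next state $z_{t+1}$. The agent observes $y_t=x_t+\eta_t$. The $\eta_t$ are i.i.d., centered and $1$-subgaussian, and independent of the randomness of the system and the agent. The state may record the entire past, so the rewards need not be Markov.

An *envelope* is a concave nondecreasing function $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$ and $b(1)=1$. In particular, $b(n)/n$ is nonincreasing. We write $\mathbb E^a_z$ for expectation when action $a$ is held fixed from state $z$.

**Assumption 1.** There are equilibrium rewards $\mu_1,\dots,\mu_K\in[0,1]$ and an envelope $b$ such that
$$\Big|\mathbb E_z^a\sum_{t=1}^n(x_t-\mu_a)\Big|\le b(n)\qquad\text{for all }a,\ z\text{ and }n\ge1.$$

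The agent does not know $b$. An envelope with $b(n)=o(n)$ exists whenever the expected average rewards converge uniformly in the initial state. The main example is
$$b_\tau(n)=\min\{n,\tau\},\qquad \tau\ge1.$$
It covers the model of Chandak et al. with $\tau=\max\{1,L(1+\tau_c)\}$, and Markov chains with mixing time at most $\tau/2$. Convergence at rate $t^{\alpha-1}$ corresponds to $b(n)$ of order $n^\alpha$.

Let $a^*$ be an action with the largest equilibrium reward $\mu^*$, and let $\Delta_a=\mu^*-\mu_a$. The regret is
$$R(T)=T\mu^*-\mathbb E\sum_{t=1}^Tx_t .$$
For a possibly randomized algorithm $\pi$, let $\mathcal R_T(\pi,b)$ be the supremum of $R(T)$ over all instances with envelope $b$, including all initial states and noise laws. An instance is *static* if $x_t=\mu_{a_t}$ for all $t$. Static instances satisfy Assumption 1 for every $b$.

Two functionals of the envelope determine the regret:
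$$V_b(n)=\sum_{j\ge0:\,2^j\le n}\frac{b(2^j)}{2^{j/2}},\qquad\qquad \Psi_b(B)=\sup_{m\in[1,\infty)}\frac{b(m)}{m}\,e^{-B/b(m)} .$$
Throughout, $C$ is a universal constant that may change between occurrences, and $c_0=1/19200$. We have not optimized constants.

**Theorem 1.** *Run ORM (Algorithm 1) with horizon $T$ and patience $B\ge1$ on an instance satisfying Assumption 1.*

*(a) For every $t\le T$,*
$$R(t)\le C\Big(KB+\sqrt{KT}\,V_b(T/K)+T\,\Psi_b(c_0B)\Big).$$

*(b) If $b=b_\tau$ and every suboptimal action has gap at least $\Delta\in(0,1]$, then*
$$R(T)\le C\Big(KB+\frac{K\tau\log T}{\Delta}+Te^{-c_0B/\tau}\Big).$$

In part (a), the first term is the cost of being patient with each action. The second is the cost of estimation. The third is the cost of abandoning the best action too early. All three are necessary.

**Theorem 2.** *Let $\pi$ be any algorithm, and let $r$ be the supremum of its regret at horizon $T$ over noiseless static instances. Then for every envelope $b$,*
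$$\mathcal R_T(\pi,b)\ \ge\ \max\Big\{r,\ \ \frac{\sqrt{KT}\,V_b(T/K)}{288},\ \ \frac T{16}\,\Psi_b\Big(\frac{16r}K\Big)\Big\}.$$

Together, the two theorems give our main result.

**Corollary 1.** *(a) For every algorithm $\pi$ and horizon $T$ there is a patience $B$ such that*
$$\mathcal R_T(\mathrm{ORM}_B,b)\le C\,\mathcal R_T(\pi,b)\qquad\text{for all envelopes }b\text{ simultaneously.}$$

*(b) For every envelope, $\inf_\pi\mathcal R_T(\pi,b)=\Theta\big(\sqrt{KT}\,V_b(T/K)\big)$, with universal constants. For fixed $K$, the minimax regret is therefore $O(\sqrt T)$ if and only if*
$$\sum_{n\ge1}\frac{b(n)}{n^{3/2}}<\infty. \tag{1}$$

Part (a) includes algorithms that estimate the convergence rate and algorithms designed for one particular rate. The table evaluates the formulas, up to constants that may depend on $\alpha$.

| Envelope $b(n)$ | Minimax regret | $\Psi_b(B)$ |
|---|---|---|
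| $\min\{n,\tau\}$ | $\min\{T,\sqrt{\tau KT}\}$ | $e^{-B/\tau}$ |
| $n^\alpha$, $0<\alpha<1/2$ | $\sqrt{KT}$ | $B^{1-1/\alpha}$ |
| $\sqrt n$ | $\sqrt{KT}\log(2T/K)$ | $1/B$ |
| $n^\alpha$, $1/2<\alpha<1$ | $K^{1-\alpha}T^\alpha$ | $B^{1-1/\alpha}$ |

A natural default is $B=\sqrt{T/K}$. It leads to an algorithm with no input besides $K$.

**Corollary 2.** *Run ORM in phases $i=0,1,\dots$, restarting with horizon $K2^i$ and patience $2^{i/2}$. Then for all $T\ge K$:*

*(a) $R(T)\le C(\sqrt{\tau KT}+K\tau^2)$ if $b=b_\tau$;*

*(b) $R(T)\le C\sqrt{KT}\,V_b(T/K)^2$ for every $b$.*

By (b), this one algorithm has $O(\sqrt T)$ regret for every envelope that permits it. The term $K\tau^2$ in (a) cannot be reduced. Indeed, suppose an algorithm has regret at most $A\sqrt{KT}$ on static instances. By Theorem 2, its worst-case regret under $b_\tau$ is at least $T/(16e)$ for all $K\le T\le K\tau^2/(16A)^2$.

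## 3 The ORM Algorithm

Like UECB, ORM holds each chosen action for an epoch. The successive epochs of an action have lengths $1,2,4,\dots$, and its index is computed from its latest epoch alone.

We number the turns of an epoch by $[n]=\{1,\dots,n\}$. For a sequence $Z$ and a set $E\subseteq[n]$, we write $Z(E)=\sum_{t\in E}Z_t$. For a constant $\theta$, the sequence $Z-\theta$ has terms $Z_t-\theta$.

### 3.1 The Deterministic Case

We begin with the model of Chandak et al. There the state space has diameter at most $1$, and $x_t$ is an $L$-Lipschitz function of $z_t$. Each play of an action shrinks the distance to that action's equilibrium by a factor smaller than $e^{-1/\tau_c}$. Hence, over any stretch in which $a$ is held,
$$\sum_t|x_t-\mu_a|\le\tau:=\max\{1,L(1+\tau_c)\}. \tag{2}$$
A bonus $B\ge\tau$ added to the total reward of an epoch covers the whole transient. This suggests the index
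$$U=\frac{y([n])+B+2\sqrt{n\log T}}{n}. \tag{3}$$

**Theorem 3.** *Consider the deterministic model, with a unique optimal action and $T\ge3$.*

*(a) Algorithm 1 with index (3) and $B=\log T$, which uses neither $\tau_c$ nor $L$, satisfies*
$$R(T)\le e^{\tau}+C\sum_{a\ne a^*}\Big(\frac{\log T}{\Delta_a}+\tau\log\tau\Big).$$

*(b) Suppose an algorithm has regret at most $AK\log T$ on the static instance $\mu=(\frac14,0,\dots,0)$. If $\tau_c\ge1$ and $T\le e^{\tau_c/(48A)}$, it has regret at least $T/8$ on an instance with convergence time $\tau_c$, $L=1$ and the same noise.*

### 3.2 The Stochastic Case

With random dynamics, the total reward of an epoch can fluctuate by $\sqrt{\tau n}$. Index (3) would have to cover this with its patience, which is wasteful. We instead let the data set the width.

Let $\mathcal E_\ell$ be the family of unions of at most $\ell$ intervals in $[n]$, including the empty set. Let $N$ be the largest power of two with $N\le T/K$. The ORM index is
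$$U=\max_{E\in\mathcal E_\ell}\ \frac{y([n])+y(E)+B+\sqrt{\ell n}}{n+|E|},\qquad \ell=\ell_n=\big\lceil1200\log(2+N/n)\big\rceil. \tag{4}$$

For intuition, suppose the rewards behave like increments of a random walk with variance $v^2$ per turn. The best $\ell$ intervals then exceed their mean by about $v\sqrt{\ell n}$ in total. This is the confidence width for an error probability that is exponentially small in $\ell$. The index obtains it without an estimate of $v$ or of the correlation time.

> **Algorithm 1 (ORM).**
>
> **Input:** horizon $T$ and patience $B\ge1$.
>
> **Initialization:** $U_a=+\infty$ and $n_a=1$ for every action $a$.
>
> **Repeat until turn $T$:**
> 1. Choose an action $a$ with the largest $U_a$, and set $n=n_a$.
> 2. Play $a$ for $n$ turns and observe $y_1,\dots,y_n$.
> 3. Set $U_a$ by (4), and set $n_a=2n$.

We make three comments.

- The index is easy to compute. Define
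$$G_\ell(Z)=\max_{E\in\mathcal E_\ell}Z(E).$$
Then $U$ is the root of the strictly decreasing function $\theta\mapsto(y-\theta)([n])+G_\ell(y-\theta)+B+\sqrt{\ell n}$. Dynamic programming evaluates this function in $O(n\ell)$ time, and bisection finds the root.
- ORM never sees the state. The proof of Theorem 2 applies even to agents that do.
- Random dynamics make low patience more costly. For $b_\tau$, the proof of the last bound in Theorem 2 uses only the static instance $(\frac14,0,\dots,0)$. Regret $AK\log T$ on that instance forces worst-case regret $T^{1-16A/\tau}/16$ at every horizon. In Theorem 3, the loss is confined to $T<e^\tau$.

## 4 Regret Analysis

We divide the proof of Theorem 1 into five lemmas, all proved in the Appendix. Write $V=V_b(N)=V_b(T/K)\ge1$ and $\epsilon_m=b(m)/m$. From now on, epoch and block lengths $n$ and $s$ range over powers of two. The definitions give $KN\le T<2KN$ and
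$$b(s)\le V\sqrt s\ \ (s\le N),\qquad \sum_{s\le N}b(s)\le V\sqrt N,\qquad \epsilon_N\le V/\sqrt N. \tag{5}$$
For the analysis, we let the last epoch run to completion. We write $\|\cdot\|_p$ for the $L^p$ norm and $T_a$ for the number of plays of $a$ up to turn $T$.

The first lemma shows that reweighting does not inflate the index too much.

**Lemma 1.** *Hold action $a$ for $n$ turns from any state, and let $X$ be $x-\mu_a$ or $y-\mu_a$. For either sign and every integer $\ell\ge1$,*
$$\|G_\ell(\pm X-\epsilon_N)\|_4\le CV\sqrt{\ell n}.$$

The second lemma shows that reweighting inflates the index enough. A martingale that falls far also rises repeatedly on the way. The bound does not involve the variance of the martingale, which is why ORM need not know it.

**Lemma 2.** *Let $D_1,\dots,D_n$ be martingale differences with $|D_t|\le\kappa$. Suppose that $Z(I)\ge D(I)-\kappa$ for every interval $I\subseteq[n]$. Then for all $u>0$,*
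$$\mathbb P\big(Z([n])<-u,\ \ G_\ell(Z)\le2u\big)\le\exp\Big(-\frac1{300}\min\Big\{\ell,\Big\lfloor\frac u{2\kappa}\Big\rfloor\Big\}\Big).$$

Let $\delta$ be the largest value that $(\mu^*-U_{a^*})_+$ ever takes. The next lemma splits this shortfall into a part caused by limited patience and a part caused by ordinary fluctuations.

**Lemma 3.** *There are nonnegative random variables $\delta_1,\delta_2$ such that $\delta\le\delta_1+\delta_2$ and*
$$\mathbb E\,\delta_1\le C\,\Psi_b(c_0B),\qquad \|\delta_2\|_2\le CV/\sqrt N .$$

When the shortfall is small, a suboptimal action is dropped quickly.

**Lemma 4.** *If $\Delta_a\ge8V/\sqrt N$, then*
$$\Delta_a\,\mathbb E\big[T_a\mathbf 1\{\delta\le\Delta_a/2\}\big]\le C\Big(B+\frac{V^2}{\Delta_a}\log\frac{N\Delta_a^2}{V^2}\Big).$$

The last lemma bounds the reward lost while the system is away from equilibrium.

**Lemma 5.** *For $t\le T$, let $W(t)=\mathbb E\sum_{i\le t}(\mu_{a_i}-x_i)$. Then $W(t)\le CV\sqrt{KT}$. If $b=b_\tau$, then also $W(t)\le K\tau(1+\log_2T)$.*

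Theorem 1 follows by grouping the actions. Those with small gaps cost little, those with gaps below $2\delta$ cost at most $2T\delta$ in total, and Lemma 4 covers the rest.

## 5 Applications

We revisit the two applications of Chandak et al., now with randomness and without known parameters.

### 5.1 Stochastic SIS Epidemics

Let $z\in\{0,1\}^M$ record which of $M$ individuals are infected. In each turn, individuals update independently. An infected individual recovers with probability $\gamma\in(0,1)$. Under policy $a$, a susceptible individual $i$ becomes infected with probability
$$1-(1-\nu)\prod_j(1-\beta_{a,ij}z_j).$$
Here $\beta_{a,ij}\in[0,1)$ is a transmission probability, and $\nu\in(0,1)$ accounts for imported cases. All transitions have positive probability, so each policy has a finite mixing time. That time depends on the whole contact network, which the policymaker rarely knows.

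**Proposition 1.** *Suppose that under each action the state is a finite Markov chain whose law is within $1/4$ of stationarity in total variation after $t_{\rm mix}\ge1$ steps, from every start. Then Assumption 1 holds with $b_\tau$ for $\tau=2t_{\rm mix}$.*

Corollary 2 gives regret $O(\sqrt{t_{\rm mix}KT}+Kt_{\rm mix}^2)$, with no further dependence on the $2^M$ hidden states. The same bound applies to selecting among $K$ memoryless policies in a finite partially observed MDP, provided each induces a mixing chain.

Unbounded envelopes also arise. At the epidemic threshold, the single-node mean-field model is $z_{t+1}=z_t-\beta z_t^2$ with $\beta\in(0,1)$. It has no finite $\tau_c$. However, $1/z_{t+1}\ge1/z_t+\beta$, so a Lipschitz reward has an envelope of order $\log n$, and (1) holds.

### 5.2 Strongly Monotone Games with Stochastic Gradients

Let the players' joint decision lie in a compact convex set $\mathcal Z\subset\mathbb R^d$ of diameter at most $1$. Let $H(a;z)$ collect their utility gradients. Assume that $H(a;\cdot)$ is $\beta$-Lipschitz and that
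$$\langle H(a;z)-H(a;z'),z-z'\rangle\le-\lambda|z-z'|^2.$$
The players use projected stochastic gradient steps
$$z_{t+1}=\Pi_{\mathcal Z}\big(z_t+\alpha(H(a_t;z_t)+\xi_t)\big),$$
with i.i.d. noise $\xi_t$. The manager's reward $x_t=f(a_t;z_t)\in[0,1]$ is $L$-Lipschitz in $z_t$.

**Proposition 2.** *If $0<\alpha<2\lambda/\beta^2$, then Assumption 1 holds with $b_\tau$, where $\tau=\max\{1,L/(1-q)\}$ and $q=\sqrt{1-2\alpha\lambda+\alpha^2\beta^2}$.*

The manager can thus compete with the best stationary reward without knowing $\alpha$, $\lambda$, $\beta$, $L$ or the law of the gradient noise.

## 6 Conclusions

We determined the worst-case regret guarantees that can be achieved in equilibrium bandits with hidden stochastic dynamics and an unknown convergence rate. Up to universal constants, the optimal guarantees form a one-parameter family, and ORM attains each of them. The effect of slow convergence on estimation can be learned from the data at no cost. The length of time to wait for an apparently bad action must be chosen in advance.

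Our optimality statements concern the worst case within each envelope class. Narrower classes, such as linear systems of known dimension, may allow better tradeoffs. It is also open to find the frontier when some actions have several equilibria, or when the action set is continuous.

## References

- B. Abélès, E. Clerico, H. Flynn and G. Neu (2025). Linear bandits with non-i.i.d. noise. arXiv:2505.20017.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- M. G. Azar, A. Lazaric and E. Brunskill (2013). Regret bounds for reinforcement learning with policy advice. arXiv:1305.1027.
- S. Chandak, I. Bistritz and N. Bambos (2023). Equilibrium bandits: Learning optimal equilibria of unknown dynamics. *AAMAS*.
- W. Cowan and M. N. Katehakis (2020). Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences* 34.
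- H. Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- T. Hira, V. Boone, U. Ayesta and I. M. Verloop (2026). Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.
- T. Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd edition. AMS.
- M. Maxwell and M. Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. *Annals of Probability* 28.
- A. B. Owen (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.
- M. Peligrad, S. Utev and W. B. Wu (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proceedings of the AMS* 135.
- X. Shao (2010). A self-normalized approach to confidence interval construction in time series. *Journal of the Royal Statistical Society B* 72.
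- W. B. Wu and M. Woodroofe (2004). Martingale approximations for sums of stationary processes. *Annals of Probability* 32.
- O. Zadorozhnyi, G. Blanchard and A. Carpentier (2019). Restless dependent bandits with fading memory. arXiv:1906.10454.
- G. Zamir, M. Zurek and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## A Appendix

### A.1 Proof of Theorem 2

The bound $r$ holds because static instances belong to every envelope class. Both constructions below have $\eta_t=0$.

**The bound involving $\Psi_b$.** Fix a real $m\ge1$ and set $\Delta=b(m)/(4m)\le1/4$. On the static instance $(\Delta,0,\dots,0)$, some action $a\ne1$ satisfies
$$\mathbb E\,T_a\le \frac r{(K-1)\Delta}\le\frac{2r}{K\Delta}.$$
Let $k=\lfloor4r/(K\Delta)\rfloor$. By Markov's inequality, $\mathbb P(T_a\le k)\ge1/2$ on this instance. If $k>T/2$, then $r>T\Delta/4=Tb(m)/(16m)$, which already gives the required bound for this $m$. So assume $k\le T/2$.

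Consider a second instance with states $\{0,1\}$, started at $0$. Action $a$ pays $4\Delta z$ and flips the state with probability $p=1/(2m)$. The other actions pay as before and reset the state to $0$. Then $\mu_a=2\Delta$. For every integer $j\ge1$ and either start,
$$\Big|\mathbb E^a_z\sum_{t\le j}(x_t-\mu_a)\Big|=2\Delta\sum_{t\le j}(1-2p)^{t-1}\le2\Delta\min\{j,m\}\le b(j).$$
The last step uses concavity for $j\le m$ and monotonicity for $j>m$. Hence Assumption 1 holds.

Let $h(z)=4\Delta mz$. Checking the two states gives $\mathbb E[x_t+h(z_{t+1})-h(z_t)\mid z_t,a_t]\le\mu_{a_t}$. Since $h(z_1)=0$ and $h\ge0$, summing over $t$ yields $R(T)\ge\Delta\,\mathbb E[T-T_a]$.

Run both instances with the same internal randomness of the agent, and draw in advance the coins that decide the flips. The first $k$ coins produce no flip with probability $(1-p)^k\ge e^{-k/m}$, independently of the static run. If this happens and $T_a\le k$ in the static run, the two runs coincide. Therefore
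$$R(T)\ge\Delta\cdot\frac T2\cdot\frac12e^{-k/m}\ge\frac T{16}\,\frac{b(m)}m\exp\Big(-\frac{16r}{Kb(m)}\Big).$$
Taking the supremum over $m$ proves the bound.

**The bound involving $V_b$.** We build a system that amplifies one weak signal at all time scales.

*Construction.* Write $N=2^J$. Let $\sigma_0=1$, let $\sigma_j$ be the slope of the chord of $b$ over $[2^{j-1},2^j]$ for $1\le j\le J$, and let $\sigma_{J+1}=0$. Put $w_j=\sigma_j-\sigma_{j+1}\ge0$, so that $\sum_{j=0}^Jw_j=1$. The function $k\mapsto\sum_jw_j\min\{k,2^j\}$ interpolates $b$ linearly at $0,1,2,4,\dots,2^J$ and is constant afterwards. Hence
$$\sum_jw_j\min\{k,2^j\}\le b(k),\qquad V=\sum_jw_j\sum_{i=0}^J\frac{\min\{2^i,2^j\}}{2^{i/2}}\le6\sum_jw_j2^{j/2}. \tag{6}$$

Each play of action $a$ draws a fresh Gaussian variable with mean $\theta_a$ and variance $1$. The state lists all draws so far and is initially empty. For each $j$, split the plays of $a$ into consecutive blocks of size $2^j$, numbered from $1$. For $i\ge2$, let $\chi_{a,j,i}$ indicate that the draws in block $i$ have a positive sum. Set $\chi_{a,j,0}=\chi_{a,j,1}=0$. The $k$th play of $a$ pays
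$$\frac12\sum_{j=0}^Jw_j\,\chi_{a,j,\lceil k/2^j\rceil-1}.$$
Let $q_{a,j}=\Phi(\theta_a2^{j/2})$, where $\Phi$ is the standard normal distribution function, and let $\mu_a=\frac12\sum_jw_jq_{a,j}$.

*The envelope.* Hold $a$ from any state. After the first $2^{j+1}$ plays, each indicator used at scale $j$ belongs to a block $i\ge2$ made entirely of fresh draws, so it has mean $q_{a,j}$. The bias over $k$ plays is thus at most $\frac12\sum_jw_j\min\{k,2^{j+1}\}\le b(k)$, by (6).

*The agent gains nothing from transients.* The total payment of $a$ at scale $j$ is at most
$$\tfrac12w_j2^j\sum_{i\ge2}\chi_{a,j,i}\mathbf 1\{T_a>(i-1)2^j\},$$
where we regard all Gaussian variables as drawn in advance. The event $\{T_a>(i-1)2^j\}$ is decided before any variable of block $i$ is used, so it is independent of $\chi_{a,j,i}$. Also $2^j\sum_{i\ge2}\mathbf 1\{T_a>(i-1)2^j\}\le T_a$. The expected total payment of $a$ is therefore at most $\mu_a\mathbb E\,T_a$, and $R(T)\ge\sum_a\Delta_a\mathbb E\,T_a$.

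*Change of measure.* When all $\theta_a$ are zero, some action $a$ has $\mathbb E\,T_a\le T/K$. Change its parameter to $\theta=\frac12\sqrt{K/T}$. By the chain rule, the Kullback–Leibler divergence between the old and new laws of all actions and draws is at most $\theta^2T/(2K)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. In the new instance, therefore, $\mathbb E\,T_a\le T/K+T/4\le3T/4$.

We have $\theta2^{j/2}\le1/2$, and $\Phi(u)\ge1/2+u/3$ on $[0,1/2]$. By (6), every other action has gap at least $\frac\theta6\sum_jw_j2^{j/2}\ge\theta V/36$. The regret is at least $(T/4)\,\theta V/36=\sqrt{KT}\,V/288$. ∎

### A.2 Proof of Theorem 3

**(a)** If $\log T<\tau$, then $R(T)\le T<e^\tau$. So assume $B=\log T\ge\tau$.

In each epoch, $|\eta([n])|\le2\sqrt{n\log T}$ fails with conditional probability at most $2T^{-2}$. There are at most $T$ epochs, so failures contribute at most $2$ to the regret. If there is no failure, (2) shows that every computed index satisfies
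$$\mu_a\le U_a\le\mu_a+\frac{2\log T}n+4\sqrt{\frac{\log T}n}.$$
The right side is below $\mu^*$ when $a\neq a^*$ and $n\ge\bar n_a:=64\log T/\Delta_a^2$. Hence such an action is played at most $4\bar n_a$ times, in at most $2+\log_2\bar n_a$ epochs.

The number of maximal stretches with a constant action is at most one plus twice the number of suboptimal epochs. By (2), each stretch has transient cost at most $\tau$. Thus
$$R(T)\le C\sum_{a\ne a^*}\Big(\frac{\log T}{\Delta_a}+\tau\log\frac{2\log T}{\Delta_a}\Big).$$
The inequality $\tau\log u\le u+\tau\log\tau$ completes the proof.

**(b)** As in the lower bound of Chandak et al., we use reward sequences that agree for a long time. On the static instance, some $a\ne1$ has $\mathbb E\,T_a\le8A\log T\le\tau_c/6$. Hence $T_a\le\tau_c/3$ with probability at least $1/2$.

Now take the state space $[-\frac12,\frac12]$ with $z_1=-\frac12$. Action $a$ pays $\max\{z,0\}$ and maps $z$ to $\frac12-(\frac12-z)e^{-2/\tau_c}$. The other actions pay as before and map every state to $-\frac12$. This is a deterministic instance with convergence time $\tau_c$, $L=1$ and $\mu^*=1/2$.

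Since $e^{-2/3}>1/2$, the first $\lfloor\tau_c/3\rfloor$ plays of $a$ pay zero. With probability at least $1/2$, the run therefore coincides with the static run, and all its rewards are at most $1/4$. No reward ever exceeds $1/2$, so the regret is at least $T/8$. ∎

### A.3 Proof of Lemma 1

We use the following consequence of Burkholder's inequality. A sum of $k$ martingale differences, each of $L^4$ norm at most $d$, has $L^4$ norm at most $Cd\sqrt k$.

*One interval.* A dyadic interval of length $s$ has the form $\{(i-1)s+1,\dots,is\}$. For an interval $I$, let $\hat X(I)$ be the conditional expectation of $X(I)$ given the history and the state at the start of $I$. Assumption 1 gives $|\hat X(I)|\le b(|I|)$.

Fix a dyadic interval $I$ of length $s$, and let $2^J=\min\{s,N\}$. For $0\le j\le J$, let $Y_j$ be the sum of $\hat X(I')$ over the dyadic subintervals $I'\subseteq I$ of length $2^j$. Then $X(I)-Y_0$ is a sum of $s$ martingale differences of $L^4$ norm at most $C$.

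Next, $Y_j-Y_{j+1}$ is a sum of $s/2^{j+1}$ terms $\hat X(I_1)+\hat X(I_2)-\hat X(I_1\cup I_2)$, where $I_1,I_2$ are the halves of a dyadic interval of length $2^{j+1}$. By the tower property these are martingale differences, and they are bounded by $4b(2^j)$. Hence
$$\|X(I)-Y_J\|_4\le C\sqrt s\Big(1+\sum_{j<J}b(2^j)2^{-j/2}\Big)\le CV\sqrt s .$$
Moreover, $|Y_J|\le V\sqrt s$ if $s\le N$, and $|Y_J|\le\epsilon_Ns$ otherwise. With $Z=\pm X-\epsilon_N$, we obtain
$$\|Z(I)_+\|_4\le CV\sqrt s. \tag{7}$$

*Unions of intervals.* We may assume $\ell\le n$, because $G_\ell=G_n$ otherwise. Let $s_0$ be the largest power of two with $s_0\le n/\ell$.

Split each component of $E\in\mathcal E_\ell$ into its maximal dyadic subintervals of length at most $s_0$. Each component contributes at most two pieces of each length $s<s_0$. There are at most $n/s_0\le2\ell$ pieces of length $s_0$ altogether. By Hölder's inequality,
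$$G_\ell(Z)\le\sum_{s\le s_0}(2\ell)^{3/4}\Big(\sum_{I\text{ dyadic},\,|I|=s}Z(I)_+^4\Big)^{1/4}.$$
By (7), the $L^4$ norm of the right side is at most
$$CV\ell^{3/4}\sum_{s\le s_0}(n/s)^{1/4}\sqrt s\le CV\ell^{3/4}(ns_0)^{1/4}\le CV\sqrt{\ell n}.\qquad∎$$

### A.4 Proof of Lemma 2

Let $k=\min\{\ell,\lfloor u/(2\kappa)\rfloor\}$. We may assume $k\ge1$, so that $\kappa\le u/(2k)$. Put $d=3u/k$ and $M_t=D_1+\dots+D_t$.

Let $t_0=0$. Let $t_i$ be the first $t>t_{i-1}$ with $|M_t-M_{t_{i-1}}|\ge d$, or $n$ if there is none. By optional stopping, the moves $M_{t_i}-M_{t_{i-1}}$ are martingale differences. They are bounded by $d+\kappa\le3.5u/k$. Call a move a *rise* if it is at least $d$.

Suppose the event in the lemma occurs. There are fewer than $k$ rises, since $k$ rises would give $G_\ell(Z)\ge k(d-\kappa)\ge2.5u$. We distinguish two cases.

- If $t_{3k}=n$, then $M_{t_{3k}}\le Z([n])+\kappa<-u/2$.
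- If $t_{3k}<n$, each of the first $3k$ moves has size at least $d$, and more than $2k$ of them are negative. Then $M_{t_{3k}}\le k(d+\kappa)-2kd\le-2.5u$.

In both cases $M_{t_{3k}}\le-u/2$. By the Azuma–Hoeffding inequality, this has probability at most
$$\exp\Big(-\frac{(u/2)^2}{2\cdot3k\,(3.5u/k)^2}\Big)=e^{-k/294}.\qquad∎$$

### A.5 Proof of Lemma 3

Consider the epoch of $a^*$ of length $n$, with resulting index $U$. All estimates below hold conditionally on the history at its start. Random variables attached to an epoch that never starts are set to zero.

*Step 1: long epochs.* For $n>N$, choosing $E=\emptyset$ in (4) gives $\mu^*-U\le\epsilon_N+Q_n$, where $Q_n=G_1(\mu^*-y-\epsilon_N)/n$. Lemma 1 gives $\|Q_n\|_2\le CV/\sqrt n$, so
$$\sum_{n>N}\|Q_n\|_2\le CV/\sqrt N. \tag{8}$$

*Step 2: a martingale for the short epochs.* Let $m_0$ be the largest power of two with $m_0\le N$ and $b(m_0)\le B$. It exists because $b(1)=1\le B$. If $m_0<N$, then $b(m_0)\ge b(2m_0)/2>B/2$, and so
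$$\epsilon_{m_0}\le e^2\Psi_b(B)\le e^2\Psi_b(c_0B). \tag{9}$$

Fix $n\le N$ and let $m=\min\{n,m_0\}$. Set $\epsilon=\epsilon_{m_0}$ if $n>m_0$, and $\epsilon=0$ otherwise. Define
$$\phi_k(z)=\mathbb E^{a^*}_z\sum_{t\le k}(x_t-\mu^*),\qquad h=\frac1m\sum_{k=0}^{m-1}\phi_k,$$
$$D_t=x_t-\mu^*+h(z_{t+1})-h(z_t)-\frac{\phi_m(z_t)}m .$$
By the Markov property, the conditional mean of $x_t-\mu^*+\phi_k(z_{t+1})$ is $\phi_{k+1}(z_t)$. Averaging over $k$ and telescoping shows that the $D_t$ are martingale differences. Since $|h|\le b(m)$, they are bounded by $\kappa:=4b(m)$.

For every interval $I\subseteq[n]$,
$$(x-\mu^*)(I)\ge D(I)-2b(m)-|I|\epsilon_m .$$
If $n\le m_0$, then $|I|\epsilon_m\le b(m)$. If $n>m_0$, then $\epsilon_m=\epsilon$. In both cases, $Z=x-\mu^*+\epsilon$ satisfies the hypothesis of Lemma 2.

*Step 3: separating the observation noise.* Let $E^*\in\mathcal E_\ell$ maximize $Z(E)$, with ties broken by a fixed rule. Put $F=-Z([n])$ and $\zeta=\eta([n])+\eta(E^*)$. Using $E^*$ in (4) gives
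$$U-(\mu^*-\epsilon)\ge\frac{-F+G_\ell(Z)+B+\zeta+\sqrt{\ell n}}{n+|E^*|}.$$
Let $\mathcal A=\{F>B+G_\ell(Z)\}$. It follows that
$$\mu^*-U\le\epsilon+\frac{F_n'+F_n''+S_n}n, \tag{10}$$
where
$$F'_n=F\,\mathbf 1_{\mathcal A}\mathbf 1\{F\le2\kappa\ell\},\qquad F''_n=F\,\mathbf 1_{\mathcal A}\mathbf 1\{F>2\kappa\ell\},\qquad S_n=(-\zeta-\sqrt{\ell n})_+ .$$

The action is fixed during the epoch, so $E^*$ is independent of the epoch's observation noise. Given $E^*$, the variable $\zeta$ is subgaussian with variance proxy at most $4n$. By Cauchy–Schwarz,
$$\|S_n\|_2\le\|\zeta\|_4\,\mathbb P(\zeta<-\sqrt{\ell n})^{1/4}\le C\sqrt n\,e^{-\ell/32}.$$

*Step 4: large falls.* On $\mathcal A\cap\{u<F\le2u\}$ we have $G_\ell(Z)\le2u$, so Lemma 2 applies. For $u\ge2\kappa\ell$, it bounds the probability of this event by $e^{-\ell/300}$.

Lemma 1 and the bound $n\epsilon_N\le V\sqrt n$ give $\|F_+\|_4\le CV\sqrt n$. The same probability is therefore at most $CV^4n^2/u^4$. Summing over $u=2^i\cdot2\kappa\ell$ with $i\ge0$,
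$$\mathbb E(F_n'')^2\le\sum_u4u^2\min\Big\{e^{-\ell/300},\frac{CV^4n^2}{u^4}\Big\}\le CV^2n\,e^{-\ell/600}.$$
The last step holds because the terms decrease geometrically on both sides of the point where the two bounds agree. Since $e^{-\ell_n/1200}\le n/N$,
$$\sum_{n\le N}\frac{\|F_n''+S_n\|_2}n\le\frac{CV}N\sum_{n\le N}\sqrt n\le\frac{CV}{\sqrt N}. \tag{11}$$

*Step 5: small falls.* On $\mathcal A$ we have $F>B$. Apply Lemma 2 with each $u=2^iB<2\kappa\ell$, $i\ge0$. This gives
$$\mathbb EF_n'\le\sum_u4u\,e^{-u/(600\kappa)}\le C\kappa\,e^{-B/(1200\kappa)}\le C\,b(m)\,e^{-4c_0B/b(m)}.$$
If $m_0<N$, then (9) gives
$$\sum_{m_0<n\le N}\frac{\mathbb EF'_n}n\le C\epsilon_{m_0}\le C\Psi_b(c_0B).$$

For $n\le m_0$ we have $m=n$. Group these lengths by the integer $i\ge0$ with $2^i\le B/b(n)<2^{i+1}$, and let $n_i$ be the smallest length in a nonempty group. Within the group, $b(n)\le2b(n_i)$ and
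$$e^{-4c_0B/b(n)}\le e^{-2c_02^i}e^{-c_0B/b(n_i)}.$$
The reciprocals of the lengths in the group sum to at most $2/n_i$. Hence
$$\sum_{n\le m_0}\frac{\mathbb EF'_n}n\le C\sum_ie^{-2c_02^i}\,\frac{b(n_i)}{n_i}\,e^{-c_0B/b(n_i)}\le C\Psi_b(c_0B).$$

*Conclusion.* Set
$$\delta_1=\epsilon_{m_0}\mathbf 1\{m_0<N\}+\sum_{n\le N}\frac{F_n'}n,\qquad \delta_2=\epsilon_N+\sum_{n>N}Q_n+\sum_{n\le N}\frac{F_n''+S_n}n .$$
Step 1 and (10) give $\delta\le\delta_1+\delta_2$. The bound on $\delta_1$ follows from (9) and Step 5. The bound on $\delta_2$ follows from (5), (8) and (11). ∎

### A.6 Proof of Lemma 4

After an epoch of $a$ of length $n$, equation (4) gives
$$U_a\le\mu_a+\epsilon_N+\frac Bn+Q,\qquad Q=\frac{2G_\ell(y-\mu_a-\epsilon_N)+\sqrt{\ell n}}n .$$
By Lemma 1, $\|Q\|_4\le CV\sqrt{\ell_n/n}$, conditionally on the history at the start of the epoch.

Let $\Lambda=\log(N\Delta_a^2/V^2)\ge\log64$ and
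$$\bar n=\frac{8B}{\Delta_a}+\frac{\Lambda V^2}{\Delta_a^2}.$$
For $n\ge\bar n$ we have $\ell_n\le C\Lambda$ and $\epsilon_N+B/n\le\Delta_a/4$. By Markov's inequality,
$$\mathbb P(U_a\ge\mu_a+\Delta_a/2)\le\frac{CV^4\Lambda^2}{n^2\Delta_a^4}\le\frac{C\bar n^2}{n^2}.$$

On $\{\delta\le\Delta_a/2\}$, the index of $a^*$ is always at least $\mu_a+\Delta_a/2$. The epoch of $a$ of length $2n$ can then start only if the epoch of length $n$ ended with $U_a\ge\mu_a+\Delta_a/2$. The epochs shorter than $2\bar n$ have total length at most $4\bar n$. Therefore
$$\mathbb E\big[T_a\mathbf 1\{\delta\le\Delta_a/2\}\big]\le4\bar n+\sum_{n\ge\bar n}2n\,\frac{C\bar n^2}{n^2}\le C\bar n .\qquad∎$$

### A.7 Proof of Lemma 5

When an epoch of length $n$ starts, the number of its turns that fall in $\{1,\dots,t\}$ is already determined. By Assumption 1, its conditional expected contribution to $W(t)$ is at most $b(n)$.

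By (5), the epochs with $n\le N$ contribute at most $KV\sqrt N$. An epoch of length $n$ starts after $n-1$ plays of its action, so $n\le T$, and the lengths of all epochs sum to at most $2T$. Since $b(n)\le\epsilon_Nn$ for $n>N$, the longer epochs contribute at most $2TV/\sqrt N$. Both contributions are at most $CV\sqrt{KT}$.

If $b=b_\tau$, each epoch contributes at most $\tau$, and each action has at most $1+\log_2T$ epochs. ∎

### A.8 Proof of Theorem 1

For $t\le T$ we have $R(t)\le\sum_a\Delta_a\mathbb E\,T_a+W(t)$. Fix $g\ge8V/\sqrt N$. The actions with $g\le\Delta_a<2\delta$ contribute at most $2T\delta\,\mathbf 1\{\delta>g/2\}$ to $\sum_a\Delta_aT_a$. By Lemma 4,
$$R(t)\le T\max_{a:\,\Delta_a<g}\Delta_a+2T\,\mathbb E\big[\delta\mathbf 1\{\delta>g/2\}\big]+C\sum_{a:\,\Delta_a\ge g}\Big(B+\frac{V^2}{\Delta_a}\log\frac{N\Delta_a^2}{V^2}\Big)+W(t). \tag{12}$$

**(a)** Take $g=8V/\sqrt N$. The first term is at most $CV\sqrt{KT}$. By Lemma 3, the second is at most $CT\Psi_b(c_0B)+CV\sqrt{KT}$. Since $\log(u^2)\le u$ for $u>0$, each summand in the third term is at most $B+V\sqrt N$. Lemma 5 bounds the last term.

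**(b)** For $b=b_\tau$, summing two geometric series gives $V\le7\sqrt\tau$. Also $\Psi_b(B)=e^{-B/\tau}$, with the supremum attained at $m=\tau$.

If $\Delta<8V/\sqrt N$, then $V\sqrt{KT}\le CKV^2/\Delta$, and the claim follows from (a). Otherwise take $g=\Delta$ in (12), so that the first term vanishes. By considering which of $\delta_1,\delta_2$ is larger,
$$\delta\,\mathbf 1\{\delta>\Delta/2\}\le2\delta_1+8\delta_2^2/\Delta .$$
Lemma 3 then bounds the second term by $CTe^{-c_0B/\tau}+CK\tau/\Delta$. The third term is at most $CK(B+\tau\log T/\Delta)$, and Lemma 5 bounds the last by $CK\tau\log T$. ∎

### A.9 Proofs of Corollaries 1 and 2

We first bound $\Psi_b$. For $m\ge N$ we have $b(m)/m\le V/\sqrt N$. For real $m\in[1,N]$, rounding $m$ up to a power of two in (5) gives $b(m)^2\le2V^2m$. Using $e^{-u}\le1/u$,
$$\Psi_b(B)\le\frac V{\sqrt N}+\frac{2V^2}B. \tag{13}$$

**Corollary 1.** For (a), take $B=(1+16r/K)/c_0$, with $r$ as in Theorem 2. This does not depend on $b$. Since $\Psi_b$ is nonincreasing and $K\le V\sqrt{KT}$, each term in Theorem 1(a) is at most a constant times the maximum in Theorem 2.

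For (b), the lower bound is in Theorem 2. The upper bound follows from Theorem 1(a) and (13) with $B=V\sqrt N$. Finally, $b(2^j)\le b(k)\le2b(2^j)$ for $2^j\le k\le2^{j+1}$, so $V_b$ is bounded exactly when (1) holds. ∎

**Corollary 2.** A phase $i$ that starts by turn $T$ has $2^i\le2T/K$. Theorem 1(a) holds from every initial state and at every intermediate turn. Phase $i$ therefore contributes at most
$$CK\big(2^{i/2}V_b(2^i)+2^i\,\Psi_b(c_02^{i/2})\big).$$
For (a), use $V_b\le7\sqrt\tau$ and $\sum_{i\ge0}2^ie^{-c_02^{i/2}/\tau}\le C\tau^2$.

For (b), inequality (13) bounds the contribution by $CK2^{i/2}V_b(2^i)^2$. Sum over $i$, using $V_b(2T/K)\le3V_b(T/K)$. ∎

### A.10 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mu_a$ be the stationary mean reward. The worst-case total variation distance to stationarity is nonincreasing in time, and is at most $2^{-k}$ after $kt_{\rm mix}$ steps (Levin and Peres, 2017, Chapter 4). Since rewards lie in $[0,1]$,
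$$\sum_{t\ge1}|\mathbb E_z^ax_t-\mu_a|\le t_{\rm mix}\sum_{k\ge0}2^{-k}=2t_{\rm mix}.$$
The bias over $k$ turns is also at most $k$, which gives the envelope $b_\tau$. ∎

**Proposition 2.** Fix $a$ and drive two copies of the system with the same noise. Projection is nonexpansive, so strong monotonicity and the Lipschitz bound give
$$|z_{t+1}-z'_{t+1}|^2\le\big|z_t-z_t'+\alpha\big(H(a;z_t)-H(a;z_t')\big)\big|^2\le q^2|z_t-z_t'|^2 .$$
The chain is Feller on a compact set, so it has a stationary law. Start the second copy from this law, and let $\mu_a$ be its mean reward. Then $|\mathbb E_z^ax_t-\mu_a|\le\min\{1,Lq^{t-1}\}$. Summing over $t$ gives the envelope $b_\tau$. ∎
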